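\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Identifiability of Noise Covariances for Linear Gaussian Systems with Sparse Unknown Inputs That Change Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoupling methods identify the noise covariances $Q$ and $R$ by cancelling every channel through which an unknown input might act. Faults and attacks, however, often occupy only a few channels, whose location is unknown and can change. This paper determines when $Q$ and $R$ can be identified if at most $s$ channels are active at a time. The plant is known, time-invariant and detectable, and meets two rank conditions on the unit circle. The noises are Gaussian with positive definite covariances. The input is otherwise arbitrary and may depend on the entire noise record. We obtain (i) a necessary and sufficient condition for identifiability by any method, consisting of a test with $2s$ channels removed and a cross-spectral test with $2s-1$ channels removed; (ii) a trichotomy for the minimax error from $N$ samples. The error has order $N^{-1/2}$ if cancelling all channels suffices. Otherwise it either has order $(\log N)^{-1/2}$, up to a factor $\sqrt{\log\log N}$ in one boundary case, or stays away from zero. Both results persist if the location can change only once every $\tau$ steps, for any fixed $\tau$. In particular, if every sensor is vulnerable, one corrupted sensor at a time destroys identifiability, however many sensors there are. The main tool is an exact coupling of nearby Gaussian processes that alters at most one entry in each block of samples.
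\end{abstract}

\section{Introduction}

Observers that are insensitive to unknown inputs were characterized by Hautus \cite{Hautus}. Their optimal stochastic counterparts, e.g., \cite{YongFilter}, need the process and measurement noise covariances $Q$ and $R$, and standard ways of estimating these, such as \cite{Odelson}, need the input to be known. Kong \emph{et al.} \cite{Kong} therefore asked when $Q$ and $R$ can be identified from data containing faults or other inputs for which no model is available. They gave rank conditions for the single-step measurement difference method, and a companion paper \cite{KongALS} gave negative results for autocovariance least squares. Kost \emph{et al.} \cite{Kost} then developed multi-step measurement differences for unknown inputs, with a numerical rank test.

These methods cancel all the input channels. In fault and attack models, though, the input matrices list every sensor and actuator that \emph{might} be affected, and only a few are affected at once. Cancelling them all discards much of the data, and discards everything if each sensor is on the list.

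Secure state estimation exploits this sparsity. Its basic rule is that $s$ corrupted channels can be tolerated if the problem remains solvable after any $2s$ channels are removed \cite{Pasq,Fawzi}. Stochastic versions, including some in which the corrupted set changes, address the state rather than the covariances \cite{Mishra,YongMode,Chatto}. One might expect the same rule to govern $Q$ and $R$, with the usual error $N^{-1/2}$. The rule is indeed sufficient if the corrupted set never moves (Remark \ref{rem:fixed}). We show that both the rule and the rate fail when it can move, and we find their replacements.

We consider Gaussian noises with positive definite covariances, a plant satisfying Assumption \ref{ass}, and inputs restricted only by sparsity. The results are as follows.

(i) The covariances are identifiable if and only if they pass two families of linear tests. One is the $2s$ rule. The other involves the cross-spectrum between a residual that cancels $2s-1$ channels and the residual that cancels all of them. The kernels of these tests describe exactly which nearby covariances can be confused (Theorem \ref{thm:id}).

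(ii) Whenever cancelling all channels fails to identify the covariances, no estimator has worst-case error of smaller order than $(\log N)^{-1/2}$. We construct an estimator that attains this order in the remaining identifiable cases, apart from a factor $\sqrt{\log\log N}$ in one boundary case (Theorem \ref{thm:rate}). Sparsity can thus restore identifiability, but only with a record that is exponentially long in the required precision.

(iii) The conditions and rates are the same if the corrupted set can move only once every $\tau$ steps, for any fixed $\tau$. This follows from a coupling theorem for Gaussian vectors (Theorem \ref{thm:couple}).

The closest statistical work concerns corruption of individual entries of independent samples \cite{Liu,Lounici,Diak}. In particular, Liu \emph{et al.} \cite{Liu} describe indistinguishability by couplings with small \emph{expected} Hamming distance. A budget on the average lets rare samples be changed completely. Here the budget must hold at every time, including during the rare large excursions of a dependent process, and this distinction produces the second test and the logarithmic rate. Logarithmic rates arising from Gaussian tails are known in other contamination models \cite{DKP}. We also use the minimum distance principle \cite{Donoho} and the device of coupling successive conditional laws \cite{Marton}.

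The general negative results use inputs that depend on future noise, as happens when a stored record is tampered with. A causal special case is given in Remark \ref{rem:causal}. The positive results cover all inputs, with no causality, moment or growth condition. We do not claim that the estimator is computationally efficient.

Section II states the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

\textbf{Notation:} We write $[q]=\{1,\dots,q\}$, and $|\cdot|$ for the Euclidean norm or the size of a set. The symbol $z$ denotes both a complex variable and the forward shift, and $X^*(z)=X(1/z)^{\tr}$. Rational matrices without poles on the unit circle act as two-sided filters. The sum of the norms of the Fourier coefficients of $X$ is $\|X\|_1$. The letter $c$ denotes positive constants, and $a\lesssim b$ means $a=O(b)$. Unless stated otherwise, constants depend only on the plant, the parameter set, $s$ and $\tau$.

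\section{Preliminaries and Problem Statement}

The plant is, for $k\ge0$,
\begin{equation}\label{plant}
x_{k+1}=Ax_k+Bd_k+Gw_k,\qquad y_k=Cx_k+Dd_k+v_k,
\end{equation}
with $x_k\in\mathbf R^n$, $d_k\in\mathbf R^q$, $y_k\in\mathbf R^p$ and known matrices. The variables $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent. The parameter $\theta=(Q,R)$ lies in a compact convex set $\Theta$ of positive definite pairs, and $\mathcal L=\operatorname{span}(\Theta-\Theta)\neq\{0\}$. Suitable choices of $\mathcal L$ cover joint identification, identification of one covariance when the other is known, and diagonal or partly known covariances.

The components of $d$ are called \emph{channels}. Fix integers $1\le s\le q$ and $\tau\ge1$, and call the intervals $\{i\tau,\dots,(i+1)\tau-1\}$ \emph{epochs}. A \emph{scenario} for $\theta$ is any joint law of $(x_0,d,w,v)$ in which the noises have the stated law and at most $s$ channels are nonzero during each epoch. The choice $s=q$ gives the unrestricted inputs of \cite{Kong}.

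For $S\subseteq[q]$, let $B_S,D_S$ consist of the columns indexed by $S$, and put
\[
\mathcal M_S(z)=\begin{bmatrix}zI-A&-B_S\\ C&D_S\end{bmatrix}.
\]

\begin{assumption}\label{ass}
The pair $(A,C)$ is detectable. For all $|z|=1$,
\[
\operatorname{rank}[\,zI-A,\ G\,]=n,\qquad \operatorname{rank}\mathcal M_{[q]}(z)=n+\min(p,q).
\]
\end{assumption}

This assumption is in force throughout. The first rank condition is usual in Kalman filtering. When $[B^{\tr},D^{\tr}]^{\tr}$ has full column rank, the second is weaker than strong detectability \cite{Hautus}. Unstable plants and zeros outside the unit circle are allowed, and $C$ need not have full column rank.

Two parameters are \emph{indistinguishable} if they have scenarios giving the same law of $(y_k)_{k\ge0}$. The covariances are \emph{identifiable} if this never happens for distinct points of $\Theta$. The minimax error is
\[
\mathcal R_N=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{\text{scenarios}}\E\,|\hat\theta(y_0,\dots,y_{N-1})-\theta|.
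\]

\begin{problem}
For system (\ref{plant}), (i) find necessary and sufficient conditions for identifiability; (ii) determine how $\mathcal R_N$ behaves as $N\to\infty$.
\end{problem}

\section{Identifiability of $Q/R$ under Sparse Unknown Inputs}

\subsection{Decoupled time series and two rank conditions}

Let the rows of a polynomial matrix $[\alpha_S(z),\beta_S(z)]$ form a basis, over the rational functions, of the left kernel of $\mathcal M_S$. If $d$ uses only channels in $S$, then
\begin{equation}\label{diff}
\beta_S(z)y=-\alpha_S(z)Gw+\beta_S(z)v .
\end{equation}
This is a multi-step measurement difference as in \cite{Kost}. For $\Delta=(\Delta_Q,\Delta_R)\in\mathcal L$ define the linear map
\[
\Gamma_{S,S'}(\Delta)=\alpha_SG\Delta_QG^{\tr}\alpha_{S'}^*+\beta_S\Delta_R\beta_{S'}^* ,
\]
an empty matrix being regarded as zero. Its values are Laurent polynomials, so its kernel is given by finitely many linear equations. Set
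\begin{equation}\label{U}
\mathcal U=\bigcup_{|S|\le2s}\ker\Gamma_{S,S}\ \cup\bigcup_{|S|\le2s-1}\ker\Gamma_{S,[q]},
\qquad
\kappa=\min\{|S|:\ker\Gamma_{S,[q]}\ne\{0\}\},
\end{equation}
with $\min\emptyset=\infty$. Then $\mathcal U=\{0\}$ means that both of the following hold:
\begin{itemize}
\item[(C1)] $\Gamma_{S,S}$ is injective on $\mathcal L$ whenever $|S|\le2s$;
\item[(C2)] $\Gamma_{S,[q]}$ is injective on $\mathcal L$ whenever $|S|\le2s-1$, that is, $\kappa\ge2s$.
\end{itemize}
The kernel of $\Gamma_{S,S'}$ grows with $S$ and $S'$. Hence $\kappa>2s$ implies both conditions, and $\kappa=\infty$ holds exactly when the fully decoupled map $\Gamma_{[q],[q]}$ is injective. If $p\le q$, then $\beta_{[q]}$ is empty, $\kappa=0$ and $\mathcal U=\mathcal L$.

\begin{remark}
Theorem \ref{thm:id} will show that (C1) and (C2) characterize identifiability, and Theorem \ref{thm:rate} that $\kappa$ then governs the rate. Necessity rests on Section III-B and sufficiency on Section III-C.
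\end{remark}

Choose $L$ such that $A_L=A-LC$ is Schur stable. Put $\tilde y_k=y_k-C\hat x_k$, where $\hat x_{k+1}=A\hat x_k+L\tilde y_k$ and $\hat x_0=0$. The map $y\mapsto\tilde y$ is causal and causally invertible. With $\tilde x=x-\hat x$,
\begin{equation}\label{stable}
\tilde x_{k+1}=A_L\tilde x_k+(B-LD)d_k+Gw_k-Lv_k,\qquad \tilde y_k=C\tilde x_k+Dd_k+v_k .
\end{equation}
Let $T$ and $H$ be the transfer matrices of (\ref{stable}) from $d$ and from $(w,v)$. Extend the noises to negative times, and let $\eta$ be their stationary response. Its spectral density is $\Phi_\theta=H\operatorname{diag}(Q,R)H^*$, which is linear in $\theta$. Output injection preserves the ranks of system matrices. By Assumption \ref{ass}, on the unit circle $T$ has rank $\min(p,q)$ and $\Phi_\theta\succeq cI$ for all $\theta\in\Theta$.

\begin{lemma}\label{lem:coord}
Let $q<p$. There is a real rational matrix $W$ such that neither $W$ nor $W^{-1}$ has poles on the unit circle and $WT=[I_q,0]^{\tr}$. Write $W\eta=(\xi,r)$, with $\xi_k\in\mathbf R^q$. Denote the corresponding blocks of $W\Phi_\Delta W^*$ by $\Delta_{ij}$, $\Delta_{jr}$ and $\Delta_{rr}$, where $i,j\in[q]$. Then:

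(i) $\Gamma_{S,[q]}(\Delta)=0$ if and only if $\Delta_{rr}=0$ and $\Delta_{jr}=0$ for all $j\notin S$;

(ii) $\Gamma_{S,S}(\Delta)=0$ if and only if, in addition, $\Delta_{ij}=0$ for all $i,j\notin S$.
\end{lemma}

\begin{proof}
Real rational functions without poles on the circle form a principal ideal domain. The invariant factors of $T$ have no zeros on the circle and so are units. The Smith form gives $W$.

Let $H_v=I-C(zI-A_L)^{-1}L$. Direct calculation gives
\[
T=H_v\big(D+C(zI-A)^{-1}B\big),\qquad H=H_v[\,C(zI-A)^{-1}G,\ I\,].
\]
Delete from $W$ the rows indexed by $S$, obtaining $W_S$. Its rows form a basis of the left kernel of the columns of $T$ indexed by $S$. Up to an invertible rational left factor, therefore, $\beta_S=W_SH_v$ and $[-\alpha_SG,\beta_S]=W_SH$. Thus $\Gamma_{S,S'}(\Delta)$ vanishes exactly when $W_S\Phi_\Delta W_{S'}^*$ does.
\end{proof}

Apart from transients, the data consist of the corrupted series $\xi+d$ and the clean series $r$.

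\subsection{Coupling Gaussian vectors with one change per block}

We show that nearby Gaussian processes can be turned into each other by sparse changes. Coupling their conditional laws one step at a time does not work, because the conditional means differ by unbounded amounts. We first rescale one coordinate in each block, so that what is left of the log-likelihood ratio depends only slightly on any one block. We then correct the remaining error using the \emph{same} coordinate. In Lemma \ref{lem:repair} and Theorem \ref{thm:couple}, constants depend only on the block size $b$, and the symbols are unrelated to the plant.

Let $\gamma$ be the standard Gaussian density on $\mathbf R^b$. Choose $\lambda\ge1$ with $2e^{-3\lambda^2/8}\le1/(2b)$, and put $K=4b\lambda^2$. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,K]$ and to $0$ on $[2K,\infty)$. Define
\[
\langle u\rangle^2=1+|u|^2,\qquad \rho_j(u)=\frac{\langle u\rangle^2}{1+u_j^2},\qquad
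\pi_j(u)=\frac{\chi(\rho_j(u))}{\sum_i\chi(\rho_i(u))}.
\]
A coordinate of largest modulus has $\rho_j\le b$, so the last denominator lies in $[1,b]$. In particular, $\pi_j\ge1/b$ on $U_j=\{\rho_j\le K\}$.

\begin{lemma}\label{lem:repair}
Let $(\sigma,U)\in[b]\times\mathbf R^b$ have density $\pi_j(u)g_j(u)\gamma(u)$, where $|g_j-1|\le1/(8b)$. Then coordinate $\sigma$ of $U$ can be redrawn so that the resulting vector has density $\gamma$.
\end{lemma}

\begin{proof}
Call a function $f$ \emph{$j$-balanced} if $f\gamma$ integrates to zero along each line in direction $j$. The function $h=\sum_j\pi_jg_j-1$ has $\gamma$-mean zero and $\|h\|_\infty\le1/(8b)$. We claim that
\begin{equation}\label{balanced}
h=\sum_jh_j,\qquad h_j\text{ is $j$-balanced and supported in }U_j,\qquad \|h_j\|_\infty\le7\|h\|_\infty .
\end{equation}

Let $\mathcal B=[-\lambda,\lambda]^b$, and note that $\mathcal B\subseteq U_j$ for all $j$. Partition the complement of $\mathcal B$ into sets $\mathcal C_j$ according to the first coordinate of largest modulus. Define $P_jf$ by letting $(P_jf)\gamma$ be the image of the signed density $f1_{\mathcal C_j}\gamma$ under halving of coordinate $j$. Both $\mathcal C_j$ and its image lie in $\{\rho_j\le4b\}\subseteq U_j$. So $f1_{\mathcal C_j}-P_jf$ is $j$-balanced and supported in $U_j$. A change of variables gives
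\[
\|P_jf\|_\infty\le2e^{-3\lambda^2/8}\|f\|_\infty\le\|f\|_\infty/(2b).
\]
Hence $f=(I-\sum_jP_j)^{-1}h$ exists, $\|f\|_\infty\le2\|h\|_\infty$, and
\[
h=\sum_j(f1_{\mathcal C_j}-P_jf)+f1_{\mathcal B}.
\]
Each term in the sum is bounded by $3\|h\|_\infty$, and the last term has mean zero. The law $\gamma$ conditioned on $\mathcal B$ is a product law. Under it, $f$ is the sum of the differences $\E[f\mid u_1,\dots,u_j]-\E[f\mid u_1,\dots,u_{j-1}]$. Extended by zero outside $\mathcal B$, the $j$th difference is $j$-balanced and bounded by $4\|h\|_\infty$. This proves (\ref{balanced}).

On $U_j$ we have $\pi_jg_j\ge7/(8b)$. The functions $(\pi_jg_j-h_j)\gamma$ are therefore nonnegative, and they sum to $\gamma$. The $j$th has the same integrals along lines in direction $j$ as $\pi_jg_j\gamma$. Given $\sigma=j$ and the other coordinates, redraw $U_j$ from its normalized restriction to the line.
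\end{proof}

The construction is explicit, so it is measurable in any parameter on which $g$ depends measurably.

\begin{theorem}\label{thm:couple}
For every $b\ge1$ there is $\eps>0$ with the following property, for all $M\ge1$. Let $X\in(\mathbf R^b)^M$ have density proportional to
\[
\exp\big(-\tfrac12x^{\tr}(I+J)x-h^{\tr}x\big),
\]
where $J$ is symmetric and the blocks satisfy $\sum_l\|J_{kl}\|\le\eps$ and $|h_k|\le\eps$ for every $k$. Then $X$ can be coupled with $Y\sim\mathcal N(0,I)$ so that, almost surely, $X_k$ and $Y_k$ differ in at most one coordinate for every $k$.
\end{theorem}

\begin{proof}
\emph{Step 1: dividing the exponent among the blocks.} Put
\[
a_k(x)=\frac{2h_k^{\tr}x_k}{\langle x_k\rangle^2}+\sum_l\frac{2x_k^{\tr}J_{kl}x_l}{\langle x_k\rangle^2+\langle x_l\rangle^2}.
\]
By symmetry of $J$,
\begin{equation}\label{share}
\sum_k\langle x_k\rangle^2a_k(x)=x^{\tr}Jx+2h^{\tr}x .
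\end{equation}
Let $\eps_{kl}=\|J_{kl}\|+\eps1_{k=l}$. This array is symmetric with row sums at most $2\eps$. We call $x_{ki}\,\partial/\partial x_{ki}$ a \emph{logarithmic derivative} in block $k$. Include the linear term of $a_k$ in its summand $l=k$. The $l$th summand, and its logarithmic derivatives of orders one and two, are then $O(\eps_{kl})$ uniformly in $x$.

Take a smooth bounded $\psi$ that is eventually constant and has $\psi(\rho)=\rho$ on $[1,4K]$. For small $|a|$ let
\[
t_j(u,a)=\tfrac12\log\big(1+a\psi(\rho_j(u))\big),
\]
and let $\phi_j(u,a)$ be $u$ with coordinate $j$ multiplied by $e^{t_j(u,a)}$. Put
\[
\Pi(u,a)=\sum_j\pi_j(\phi_j(u,a)),\qquad V_j(u,a)=\tfrac12a\psi(\rho_j(u))+t_j(u,a)+\log\Pi(u,a).
\]
All logarithmic derivatives of $\log\rho_j$ of positive order are bounded, and $\Pi(u,0)=1$. Consequently, for small $|a|$, the functions $t_j$ and $V_j$ have bounded mixed derivatives, logarithmic in $u$ and ordinary in $a$. Both vanish at $a=0$.

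\emph{Step 2: rescaling one coordinate per block.} Given $X=x$, choose labels $\sigma_k\in[b]$ independently, with
\[
\Pr(\sigma_k=j\mid x)=\pi_j\big(\phi_j(x_k,a_k(x))\big)/\Pi(x_k,a_k(x)).
\]
Let $Y'=F_\sigma(X)$, where $F_\sigma(x)_k=\phi_{\sigma_k}(x_k,a_k(x))$, and abbreviate $\bar t_k=t_{\sigma_k}(x_k,a_k(x))$. In the coordinates $\log|x_{ki}|$ on any open orthant, $F_\sigma$ is the identity plus a smooth map with Lipschitz constant $O(\eps)$ in the maximum norm. For small $\eps$ it is therefore a diffeomorphism of that orthant. Its Jacobian determinant is $e^{\sum_k\bar t_k}\det(I+\Omega)$, where $\Omega_{lm}$ is the logarithmic derivative of $\bar t_l$ in $x_{m\sigma_m}$.

Let $y=F_\sigma(x)$ and $j=\sigma_k$. If $\pi_j(y_k)>0$, then $\rho_j(x_k)\le2Ke^{2|\bar t_k|}\le4K$. Thus
\[
|y_k|^2-|x_k|^2=a_k\,x_{kj}^2\,\rho_j(x_k)=a_k\langle x_k\rangle^2-a_k\psi(\rho_j(x_k)).
\]
Summing and using (\ref{share}), we find that $(\sigma,Y')$ has density proportional to
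\begin{equation}\label{labelled}
e^{-V(\sigma,F_\sigma^{-1}(y))}\prod_k\pi_{\sigma_k}(y_k)\gamma(y_k),\qquad
V(\sigma,x)=\sum_kV_{\sigma_k}(x_k,a_k(x))+\log\det(I+\Omega).
\end{equation}

\emph{Step 3: the influence of one block.} For a function $f(\sigma,x)$, let $[f]_k$ be its largest change when $(\sigma_k,x_k)$ is replaced, plus the supremum of the moduli of its first logarithmic derivatives in block $k$. Step 1 gives
\[
[a_l]_k+[\bar t_l]_k+[V_{\sigma_l}(x_l,a_l)]_k\lesssim\eps_{lk}.
\]
By the chain rule, $\Omega_{lm}$ is $\partial_at_{\sigma_l}(x_l,a_l)$ times a logarithmic derivative of $a_l$ in block $m$. If $l=m$, a logarithmic derivative of $t_{\sigma_l}$ in its first argument is added. If $l\neq m$, the derivative of $a_l$ involves only blocks $l$ and $m$. Hence $|\Omega_{lm}|\lesssim\eps_{lm}$, and
\[
[\Omega_{lm}]_k\lesssim
\begin{cases}\eps_{lm},&k\in\{l,m\},\\ \eps_{lk}(\eps_{lm}+1_{l=m}),&k\notin\{l,m\}.\end{cases}
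\]
So $\sum_{l,m}[\Omega_{lm}]_k\lesssim\eps$. On the convex set of matrices with absolute row sums at most $1/2$, every partial derivative of $\log\det(I+\Omega)$ is bounded by $2$. It follows that $[V]_k\lesssim\eps$.

Now let $(\sigma,y)$ and $(\sigma',y')$ differ only in block $k$, with preimages $x$ and $x'$. For $l\ne k$, the vector $x'_l$ is $x_l$ with coordinate $\sigma_l$ multiplied by $e^{\omega_l}$, where $\omega_l=\bar t_l(\sigma,x)-\bar t_l(\sigma',x')$. Therefore
\[
|\omega_l|\lesssim\eps_{lk}+\sum_{m\ne k}\eps_{lm}|\omega_m|.
\]
Summing over $l\ne k$ and taking $\eps$ small gives $\sum_{l\neq k}|\omega_l|\lesssim\eps$. Hence $|V(\sigma,x)-V(\sigma',x')|\lesssim\eps$, uniformly in $M$.

\emph{Step 4: the exact correction.} The last bound is preserved when the later blocks are integrated out of (\ref{labelled}). Given all earlier pairs $(\sigma_l,Y'_l)$, the pair $(\sigma_k,Y'_k)$ thus has density $\pi_j\gamma\,(1+O(\eps))$. For $k=1,\dots,M$, apply Lemma \ref{lem:repair} to this conditional density, using fresh randomness, and call the result $Y_k$. Given the earlier pairs and the earlier results, $Y_k$ has density $\gamma$. Hence $Y\sim\mathcal N(0,I)$. Finally, $X_k$, $Y'_k$ and $Y_k$ agree outside coordinate $\sigma_k$.
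\end{proof}

\begin{corollary}\label{cor:couple}
Fix a dimension, an epoch length $\tau$ and $c_0>0$. There is $\eps_1>0$ with the following property. Let $\Psi\succeq c_0I$ and $\Psi'$ be spectral densities with $\|\Psi'-\Psi\|_1\le\eps_1$, and let $\mu$ be a sequence with $\sup_k|\mu_k|\le\eps_1$. Then centered stationary Gaussian processes $\zeta,\zeta'$ with these spectra can be coupled so that $\zeta-\zeta'-\mu$ has at most one nonzero entry in each epoch. The coupling can be chosen measurably in $\mu$.
\end{corollary}

\begin{proof}
Rescale so that $c_0=1$. By adding a common independent process with spectrum $\Psi-I$, it suffices to treat $\Psi=I$. Take epochs as blocks. On finitely many consecutive epochs, $\zeta'+\mu$ has covariance $I$ plus a matrix whose block norms have row sums $O(\eps_1)$. By the Neumann series, the inverse $I+J$ has the same form, and $h=-(I+J)\mu$ has blocks of size $O(\eps_1)$. Theorem \ref{thm:couple} applies.

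Let the interval increase to $\mathbf Z$. The marginals are fixed and the constraint is closed, so a weak subsequential limit is a coupling as required. Such couplings are exactly the transport plans of zero cost for a bounded continuous cost, namely a summable weighting of the truncated distances from each block to the set of vectors with at most one nonzero entry. On Polish spaces, optimal plans for such a cost can be chosen measurably in the marginals \cite[Cor.~5.22]{Villani}.
\end{proof}

\subsection{An estimator based on sparse transport}

Throughout this subsection $q<p$. Since $\mathcal L$ has finite dimension, we can fix $m$ such that each entry of $W\Phi_\Delta W^*$, $\Delta\in\mathcal L$, is determined by its Fourier coefficients at lags $-m,\dots,m$.

For an $\mathbf R^p$-valued sequence $f$, the \emph{window} $\mathcal Z_k(f)$ consists of its first $q$ components at times $k,\dots,k+m$ and its other components at times $k-m,\dots,k+2m$. Let $P_\theta$ be the law of a window of $W\eta$. Its covariance is uniformly positive definite on $\Theta$. Let $\mathcal K_s$ be the set of windows whose second part is zero and whose first part has at most $s$ nonzero entries at each time. This is a finite union of coordinate subspaces. Define
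\[
\ell_s(u)=\min\{1,\operatorname{dist}(u,\mathcal K_s)\},\qquad
\mathcal T_s(P,P')=\min_{Z\sim P,\ Z'\sim P'}\E\,\ell_s(Z-Z').
\]
Note that $\ell_{2s}(u-u')\le\ell_s(u)+\ell_s(u')$.

The next result explains the two conditions. A large excursion of $r$ separates the conditional means of $\xi$ under two parameters. If this happens in $2s$ channels, hiding it uses up the budgets of both scenarios, and the other channels must then agree.

\begin{proposition}\label{prop:sep}
There is a constant $K_1$ such that, for $\theta,\theta'\in\Theta$ with $\delta=\operatorname{dist}(\theta-\theta',\mathcal U)>0$,
\[
\mathcal T_{2s}(P_\theta,P_{\theta'})\ge\exp\big(-K_1\delta^{-2}\log(2+1/\delta)\big).
\]
If $\kappa>2s$, the logarithm can be omitted.
\end{proposition}

\begin{proof}
Let $\Delta=\theta-\theta'$. In finite dimension, the norm of a linear image controls the distance to the kernel. By Lemma \ref{lem:coord},
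\begin{align}
\delta&\lesssim\|\Delta_{rr}\|_1+\max_{j\notin S}\|\Delta_{jr}\|_1 &&(|S|\le2s-1),\label{sa}\\
\delta&\lesssim\|\Delta_{rr}\|_1+\max_{j\notin S}\|\Delta_{jr}\|_1+\max_{i,j\notin S}\|\Delta_{ij}\|_1&&(|S|\le2s).\label{sb}
\end{align}
In this proof $Z=(\xi,r)$ and $Z'=(\xi',r')$ denote optimally coupled windows, and $t$ is their cost. Since $\E\min(1,|r-r'|)\le t$, the characteristic functions of $r$ and $r'$ differ by at most $2t$ on the unit sphere. Thus $\|\Delta_{rr}\|_1\lesssim t$. We may assume that $t/\delta$ is below any fixed positive constant, since otherwise both claims hold for large $K_1$. Then (\ref{sb}) forces $q>2s$.

Write the Gaussian regressions $\xi=Fr+\zeta$ and $\xi'=F'r'+\zeta'$, with $\zeta$ independent of $r$ and $\zeta'$ independent of $r'$. Then
\begin{equation}\label{reg}
\xi-\xi'=(F-F')r+F'(r-r')+\zeta-\zeta'.
\end{equation}
By the choice of window, every row of $F-F'$ belonging to channel $j$ has norm comparable to $\|\Delta_{jr}\|_1$, up to an additive $O(t)$. Let $S$ consist of $2s$ channels with the largest $\|\Delta_{jr}\|_1$, and \emph{mark} all their rows. By (\ref{sa}), these rows have norm at least $c\delta$. Let $c_1$ be a small constant, chosen below. In \emph{Case 1}, some row outside $S$ has norm at least $c_1\delta$, and we mark one such row as well. In \emph{Case 2}, there is no such row.

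There is a unit vector $e$ with $|fe|\ge c|f|$ for every marked row $f$, since a uniformly random unit vector has this property with positive probability. For large $\lambda$ put
\[
\varphi(r)=\max(0,1-|r-\lambda e|),\qquad \varpi=\E\varphi(r)\ge e^{-O(\lambda^2)},
\]
and reweight the coupling by $\varphi(r)/\varpi$. Under the new law, $|r-\lambda e|\le1$, the expected cost is at most $t/\varpi$, and $\zeta$ keeps its distribution. The distribution of $\zeta'$ changes by $O(t/\varpi)$ in total variation, because $\E|\varphi(r)-\varphi(r')|\le t$ and $\zeta'$ is independent of $r'$.

Suppose $\delta\lambda$ exceeds a large constant. The marked entries of $(F-F')r$ then have modulus at least $c\delta\lambda$. Consider the event that $\ell_{2s}(Z-Z')<1$ and that $|\zeta|,|\zeta'|$ are at most a quarter of this bound. Under the new law it fails with probability
\begin{equation}\label{bad}
O\big(t/\varpi+e^{-c\delta^2\lambda^2}\big).
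\end{equation}
On this event, (\ref{reg}) shows that all marked entries of $\xi-\xi'$ exceed $1$ in modulus. They must therefore belong to the support of any point of $\mathcal K_{2s}$ nearest to $Z-Z'$.

In Case 1 this is impossible, since $2s+1$ entries are marked at one time. Taking $\lambda$ to be a large multiple of $1/\delta$ in (\ref{bad}) gives $t\ge c\varpi\ge e^{-O(\delta^{-2})}$.

In Case 2 the support is exactly $S$ at each time. Let the subscript $o$ denote the channels outside $S$, and put $\mu=\lambda(F-F')_oe$. On the event, (\ref{reg}) gives
\[
|\zeta_o+\mu-\zeta_o'|\lesssim\ell_{2s}(Z-Z')+c_1\delta .
\]
Compare the moduli of the characteristic functions of $\zeta_o+\mu$ and $\zeta'_o$ on the unit sphere. The constant $\mu$ drops out, and the covariances under the original laws satisfy
\[
\|\operatorname{Cov}\zeta_o-\operatorname{Cov}\zeta'_o\|\lesssim t/\varpi+e^{-c\delta^2\lambda^2}+c_1\delta .
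\]
Now $\operatorname{Cov}\xi_o=F_o(\operatorname{Cov}r)F_o^{\tr}+\operatorname{Cov}\zeta_o$ and $\operatorname{Cov}(\xi_o,r)=F_o\operatorname{Cov}r$. By (\ref{sb}), $\delta$ obeys the same bound. No constant in Case 2 depends on $c_1$, so we fix $c_1$ small enough to absorb the last term. Taking $\lambda$ to be a large multiple of $\delta^{-1}\sqrt{\log(2+1/\delta)}$ absorbs the exponential. Hence $t\ge c\delta\varpi$, as required.

If $\kappa>2s$, then (\ref{sa}) also holds for $|S|=2s$. For small $c_1$, only Case 1 occurs.
\end{proof}

Since $x_0$ and $d$ are unrestricted, transients may be large throughout the record. The next lemma, proved by repeated differencing as in Hilbert's cube lemma, shows that at most times they are either negligible or conspicuous.

\begin{lemma}\label{lem:rec}
Let $\Lambda$ be a fixed polynomial whose roots are nonzero and off the unit circle. There is $c>0$ such that, uniformly over scalar sequences with $\Lambda(z)\nu=0$,
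\[
|\{0\le k<N:\ N^{-1}\le|\nu_k|\le N\}|\lesssim N^{1-c}.
\]
\end{lemma}

\begin{proof}
Allow complex sequences, and let $N$ be large. Suppose $2^{-i}/N\le|\nu_k|\le2^iN$ on a set of $M\ge\sqrt N$ indices in $[0,N)$, where $i\le\deg\Lambda$. At least $M^2/4$ pairs of these indices are at distance at least $\log^2N$. Some such distance $h$ occurs at least $M^2/(4N)$ times. For a root $\lambda$ of $\Lambda$ set
\[
\nu'_k=\nu_{k+h}-\lambda^h\nu_k\quad\text{if }|\lambda|<1,\qquad
\nu'_k=\nu_k-\lambda^{-h}\nu_{k+h}\quad\text{if }|\lambda|>1 .
\]
As $z-\lambda$ divides $z^h-\lambda^h$, the polynomial $\Lambda/(z-\lambda)$ annihilates $\nu'$. At the left endpoints of the chosen pairs, $2^{-i-1}/N\le|\nu'_k|\le2^{i+1}N$.

Put $c=2^{-\deg\Lambda-1}$. If the original set had at least $4N^{1-c}$ elements, this step could be repeated $\deg\Lambda$ times, leaving at least $4\sqrt N$ indices. The final sequence would be identically zero and yet nonzero at these indices.
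\end{proof}

Extend $\tilde y_0,\dots,\tilde y_{N-1}$ by zero, and let $\bar y$ be the result of applying $W$. For the analysis, set $d$ to zero outside $[0,N)$. By (\ref{stable}), the extended record equals
\[
\eta_k+(Td)_k+CA_L^ka\,1_{k\ge0}-CA_L^{k-N}a'\,1_{k\ge N}-\eta_k1_{k\notin[0,N)}
\]
for some random vectors $a,a'$. Let $\Lambda$ be a real common denominator of $W(z)C(zI-A_L)^{-1}$ with no zeros on the circle, with its factors $z$ removed. Let $\mathcal V$ be the space of $\mathbf R^p$-valued sequences annihilated by $\Lambda(z)$. Applying $\Lambda W$ to the two transient terms gives sequences supported within a fixed distance of $0$ and of $N$, respectively. Thus, for large $N$ and $N/4\le k\le3N/4$,
\begin{equation}\label{data}
\bar y_k=(W\eta)_k+(d_k,0)+\nu^\circ_k+e_k,\qquad \nu^\circ\in\mathcal V,\qquad \E|e_k|\lesssim e^{-cN},
\end{equation}
where $e$ comes only from the values of $\eta$ outside the record.

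For $\nu\in\mathcal V$, let $\widehat P_\nu$ be the empirical law of the windows $\mathcal Z_k(\bar y-\nu)$, $N/3\le k\le2N/3$. Define
\begin{equation}\label{est}
\mathcal E_N(\vartheta)=\inf_{\nu\in\mathcal V}\mathcal T_s(\widehat P_\nu,P_\vartheta).
\end{equation}
The estimator $\hat\theta_N$ minimizes $\mathcal E_N$ over $\Theta$ to within $1/N$. By continuity, countable dense sets of $\nu$ and $\vartheta$ suffice, so it can be chosen measurably.

\begin{proposition}\label{prop:fit}
There is $c>0$ such that the following statements hold:

(i) $\E\,\mathcal E_N(\theta)\lesssim N^{-c}$, uniformly over $\theta\in\Theta$ and its scenarios;

(ii) for every record and all $\vartheta,\vartheta'\in\Theta$,
\[
\mathcal T_{2s}(P_\vartheta,P_{\vartheta'})\le\mathcal E_N(\vartheta)+\mathcal E_N(\vartheta')+O(N^{-c}).
\]
\end{proposition}

\begin{proof}
(i) Take $\nu=\nu^\circ$ in (\ref{est}). The windows of $(d,0)$ lie in $\mathcal K_s$. By (\ref{data}), it suffices to transport the empirical law of the windows of $W\eta$ to $P_\theta$, with cost $\min(1,|u|)$.

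These windows are nondegenerate Gaussian vectors with exponentially decaying cross-covariances. By Pinsker's inequality, two windows at distance $l$ are within $O(e^{-cl})$ of independence in total variation. The empirical frequency of any Borel set therefore has variance $O(1/N)$. Let $n_1$ be the window dimension, and cover $[-N^{c},N^{c}]^{n_1}$ by $O(N^{2cn_1})$ disjoint cubes of side $N^{-c}$. Matching mass within each cube gives expected cost $O(N^{-c}+N^{2cn_1-1/2})$. Take $c$ small.

(ii) Fix $\nu,\nu'\in\mathcal V$. Realize optimal couplings for $(\widehat P_\nu,P_\vartheta)$ and $(\widehat P_{\nu'},P_{\vartheta'})$ with the same uniform time index $k$. This gives $Z\sim P_\vartheta$ and $Z'\sim P_{\vartheta'}$ such that, with $V=\mathcal Z_k(\nu-\nu')$,
\[
\E\,\ell_{2s}(Z-Z'+V)\le\mathcal T_s(\widehat P_\nu,P_\vartheta)+\mathcal T_s(\widehat P_{\nu'},P_{\vartheta'}).
\]
By Lemma \ref{lem:rec}, outside an event of probability $O(N^{-c})$, each entry of $V$ has modulus below $1/N$ or above $N$, and $|Z-Z'|\le N-1$. Suppose that, in addition, $Z-Z'+V$ is at distance less than $1$ from a coordinate subspace in $\mathcal K_{2s}$. That subspace must contain all the directions in which $V$ is large. Hence
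\[
\ell_{2s}(Z-Z')\le\ell_{2s}(Z-Z'+V)+O(1/N).
\]
This inequality is trivial if the distance is at least $1$. Take expectations, and then the infimum over $\nu,\nu'$.
\end{proof}

\subsection{Necessary and sufficient conditions for identifiability}

\begin{theorem}\label{thm:id}
Consider system (\ref{plant}) under Assumption \ref{ass}, with any fixed $s$ and $\tau$. There is $\eps_0>0$ such that, for $\theta,\theta'\in\Theta$:

(i) if $\theta$ and $\theta'$ are indistinguishable, then $\theta'-\theta\in\mathcal U$;

(ii) if $\theta'-\theta\in\mathcal U$ and $|\theta'-\theta|\le\eps_0$, then they are indistinguishable.

Consequently, the covariances are identifiable if and only if (C1) and (C2) hold.
\end{theorem}

\begin{proof}
(i) If $p\le q$, then $\mathcal U=\mathcal L$ and there is nothing to prove. Otherwise, under the common output law, both $\mathcal E_N(\theta)$ and $\mathcal E_N(\theta')$ tend to zero in mean by Proposition \ref{prop:fit}(i). Part (ii) of that proposition gives $\mathcal T_{2s}(P_\theta,P_{\theta'})=0$. Since $\mathcal U$ is closed, Proposition \ref{prop:sep} proves the claim.

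(ii) Let $\Delta=\theta'-\theta$. It suffices to couple the stationary noise responses so that
\begin{equation}\label{goal}
\eta-\eta'=Tf,\qquad \sup_k\E|f_k|<\infty,\qquad f\text{ uses at most $2s$ channels per epoch}.
\end{equation}
Indeed, we can then divide the active channels in each epoch to write $f=d'-d$, with at most $s$ channels in each of $d$ and $d'$. Draw $(w,v)$ from its conditional law given $\eta$, and set
\begin{equation}\label{init}
x_0=\sum_{k<0}A_L^{-k-1}\big((B-LD)d_k+Gw_k-Lv_k\big).
\end{equation}
Do the same for $\theta'$. Then $\tilde y=\eta+Td=\eta'+Td'=\tilde y'$ for $k\ge0$, and so $y=y'$. We establish (\ref{goal}) in three cases.

(a) Let $q<p$ and $\Gamma_{S,S}(\Delta)=0$, with $|S|\le2s$. By Lemma \ref{lem:coord}, $(\xi_{S^c},r)$ has the same law under both parameters. Take the two copies equal, and draw $\xi_S,\xi'_S$ from their conditional laws. Then $f=\xi-\xi'$ satisfies (\ref{goal}).

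(b) Let $q<p$ and $\Gamma_{S,[q]}(\Delta)=0$, with $|S|\le2s-1$. By Lemma \ref{lem:coord}, the law of $r$ and the two-sided regression filter $F$ of $\xi_{S^c}$ on $r$ are the same under both parameters. So we can use a common $r$ and write
\[
\xi_{S^c}=Fr+\zeta,\qquad \xi'_{S^c}=Fr+\zeta'.
\]
The residual spectra are Schur complements. They are bounded below by $cI$ and differ by $O(|\Delta|)$ in $\|\cdot\|_1$. Couple $\zeta,\zeta'$ by Corollary \ref{cor:couple}, with $\mu=0$ and independently of $r$. Draw $\xi_S,\xi'_S$ from their conditional laws. In each epoch, $f=\xi-\xi'$ uses the channels in $S$ and at most one more.

(c) Let $p\le q$, and put $T^+=T^*(TT^*)^{-1}$. Choose $c_0>0$ with $c_0TT^*\preceq\Phi_\theta$ on the circle for all $\theta\in\Theta$. Use Corollary \ref{cor:couple} to couple processes $\zeta,\zeta'$ with spectra $c_0I$ and $c_0I+T^+\Phi_\Delta(T^+)^*$. Add a common independent Gaussian process with spectrum $\Phi_\theta-c_0TT^*$ to $T\zeta$ and $T\zeta'$. The results have spectra $\Phi_\theta$ and $\Phi_{\theta'}$, and (\ref{goal}) holds with $f=\zeta-\zeta'$.

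Finally, $\mathcal U$ is a union of subspaces of $\mathcal L$. If it is not $\{0\}$, then (ii) gives distinct indistinguishable parameters near any relative interior point of $\Theta$. If it is $\{0\}$, then (i) gives identifiability.
\end{proof}

\begin{remark}\label{rem:causal}
Some of this ambiguity needs no knowledge of the future. Let $B=0$, $D=I$ and $\tau=1$, and let $R'$ be close to $R$. After a common Gaussian part is split off, Theorem \ref{thm:couple} with $M=1$ couples $\mathcal N(0,R)$ and $\mathcal N(0,R')$ with one change. An input that depends only on the current $v_k$ and fresh randomness, and alters one sensor at a time, therefore reproduces exactly the input-free plant with covariance $R'$.
\end{remark}

\subsection{Attainable rates of identification}

\begin{theorem}\label{thm:rate}
Consider system (\ref{plant}) under Assumption \ref{ass}, with any fixed $s$ and $\tau$. For large $N$, the following statements hold:

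(i) if $\kappa=\infty$, then $\mathcal R_N\asymp N^{-1/2}$;

(ii) if $2s<\kappa<\infty$, then $\mathcal R_N\asymp(\log N)^{-1/2}$;

(iii) if $\kappa=2s$ and (C1) holds, then $(\log N)^{-1/2}\lesssim\mathcal R_N\lesssim(\log\log N/\log N)^{1/2}$;

(iv) in all other cases, $\mathcal R_N\ge c>0$.
\end{theorem}

\begin{proof}
We use the two-point bound: if scenarios for $\theta$ and $\theta'$ give laws of the record within $1/2$ in total variation, then $\mathcal R_N\ge|\theta-\theta'|/4$. With Theorem \ref{thm:id}, this proves (iv).

(i) By (\ref{diff}), $\beta_{[q]}y$ is a finite Gaussian moving average in every scenario. Its autocovariances are an injective affine function of $\theta\in\Theta$. Least squares on the sample autocovariances has mean error $O(N^{-1/2})$. For the lower bound, take $x_0=0$ and $d=0$. The relative entropy between the laws of the record is at most that between the laws of the noises, which is $O(N|\theta-\theta'|^2)$. Apply Pinsker's inequality.

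In (ii) and (iii) we have $q<p$ and $\mathcal U=\{0\}$. Proposition \ref{prop:fit} gives
\[
\E\,\mathcal T_{2s}(P_\theta,P_{\hat\theta_N})\le2\,\E\,\mathcal E_N(\theta)+O(N^{-c})\lesssim N^{-c}.
\]
So this cost is at most $N^{-c/2}$ except with probability $O(N^{-c/2})$. Proposition \ref{prop:sep} and the boundedness of $\Theta$ give both upper bounds.

For the lower bounds, $\kappa<\infty$ provides a unit vector $\Delta\in\mathcal L$ with $\Delta_{rr}=0$. Take $\theta$ in the relative interior of $\Theta$, and $\theta'=\theta+\delta\Delta$. Use a common process $r$, and write the two-sided regressions $\xi=Fr+\zeta$ and $\xi'=F'r+\zeta'$. The residual spectra differ by $O(\delta)$ in $\|\cdot\|_1$. The process $\mu=(F'-F)r$ is stationary Gaussian with covariance $O(\delta^2)$.

Put $\tilde\mu_k=\mu_k1_{|\mu_k|\le\eps_1}$. Conditionally on $r$, couple $\zeta,\zeta'$ by Corollary \ref{cor:couple} with the sequence $\tilde\mu$. Each remains independent of $r$, so both noise responses have the correct laws. Set $d=0$ and
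\[
d'_k=\zeta_k-\zeta'_k-\mu_k\quad(k<0),\qquad d'_k=\zeta_k-\zeta'_k-\tilde\mu_k\quad(k\ge0).
\]
Negative times enter only through the initial states (\ref{init}), so these define scenarios. As $T$ is causal, the two records coincide unless $|\mu_k|>\eps_1$ for some $0\le k<N$. This has probability $O(Ne^{-c/\delta^2})$, which is below $1/2$ when $\delta$ is a small multiple of $(\log N)^{-1/2}$.
\end{proof}

\begin{remark}\label{rem:fixed}
Suppose instead that the input stays in one unknown set $S_0$, with $|S_0|\le s$. Then (C1) alone gives error $O(N^{-1/2})$ in probability. For every $|S|\le s$, fit the sample second moment of a stack of consecutive values of $\beta_Sy$ to its model value from (\ref{diff}), and keep the best pair $(\hat S,\hat\theta)$. Its misfit is at most that of $(S_0,\theta)$, which has order $N^{-1/2}$. Let $S_1=\hat S\cup S_0$. For sufficiently long fixed stacks, a stack of $\beta_{S_1}y$, filtered by a suitable nonzero scalar polynomial, is a linear function of either of these two stacks. Hence $\Gamma_{S_1,S_1}(\hat\theta-\theta)$ has order $N^{-1/2}$, and (C1) applies. A location that may move once in every $\tau$ steps thus behaves differently from a fixed one, however large $\tau$ is. The constants, including $\eps_0$, do depend on $\tau$.
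\end{remark}

\section{Examples}

In both examples $B=0$ and $A=aI$ with $0<|a|<1$. We take $G=I$ and $L=0$, so Assumption \ref{ass} holds. On the unit circle put $\phi(z)=|z-a|^{-2}$.

First, let $p$ sensors measure one scalar state, with $D=I_p$, $R=\varrho I_p$, and $Q,\varrho$ unknown. Up to an invertible factor,
\[
\Gamma_{S,S}(\Delta)=\Delta_Q\,\phi\,\mathbf 1\mathbf 1^{\tr}+\Delta_\varrho I_{p-|S|}.
\]
Since $\phi$ is not constant, (C1) holds whenever $p>2s$. Three sensors therefore suffice against one permanently faulty sensor. If the faulty sensor can change, then $\mathcal U=\mathcal L$, because $p=q$. For every $p$ and $\tau$, all sufficiently close pairs $(Q,\varrho)$ are indistinguishable.

Second, take three states $x^1,x^2,x^3$, with $Q=\operatorname{diag}(\theta_1,\theta_2,\theta_1)$ unknown and $R=I$ known. A trusted sensor measures $x^1+x^2$. There are $q_1$ vulnerable sensors on $x^1$ and $q_2$ on $x^3$. Listing the trusted sensor last, we have $W=I$ and
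\[
\Delta_{rr}=(\Delta_1+\Delta_2)\phi,\qquad \Delta_{jj}=\Delta_1\phi,\qquad
\Delta_{jr}=\begin{cases}\Delta_1\phi,&\text{sensor $j$ measures }x^1,\\0,&\text{sensor $j$ measures }x^3.\end{cases}
\]
Full decoupling reveals only $\theta_1+\theta_2$. Condition (C1) is $q_1+q_2>2s$, and $\kappa=q_1$. For $s=1$, Theorem \ref{thm:rate} gives the following.
\begin{center}
\begin{tabular}{l|l}
Vulnerable sensors & Minimax error\\ \hline
$q_1\ge3$ & of order $(\log N)^{-1/2}$\\
$q_1=2$, $q_2\ge1$ & $(\log N)^{-1/2}$, up to a factor $O(\sqrt{\log\log N})$\\
$q_1=2$, $q_2=0$ & not identifiable, since (C1) fails\\
$q_1\le1$, any $q_2$ & not identifiable, since (C2) fails
\end{tabular}
\end{center}
In the last row, no number of vulnerable sensors on $x^3$ restores identifiability. One trusted sensor on $x^3$ gives $\kappa=\infty$ and the rate $N^{-1/2}$.

\section{Conclusions}

For linear Gaussian plants satisfying Assumption \ref{ass}, we have characterized when positive definite noise covariances can be identified under arbitrary sparse inputs that change location. The $2s$ rule of secure estimation must be supplemented by a cross-spectral condition on $2s-1$ channels. A polynomial minimax rate is possible exactly when cancelling every vulnerable channel already identifies the covariances. In all other identifiable cases the rate is logarithmic.

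Two questions remain open. One is the factor $\sqrt{\log\log N}$ when $\kappa=2s$. The other is the exact criterion for inputs restricted to be causal. For such inputs (C1) and (C2) remain sufficient, while Remark \ref{rem:causal} and the first example show that (C1) alone is not.

\begin{thebibliography}{99}

\bibitem{Hautus} M. L. J. Hautus, Strong detectability and observers, \emph{Linear Algebra and Its Applications}, Vol. 50, pp. 353--368, 1983.

\bibitem{YongFilter} S. Z. Yong, M. Zhu, and E. Frazzoli, A unified filter for simultaneous input and state estimation of linear discrete-time stochastic systems, \emph{Automatica}, Vol. 63, pp. 321--329, 2016.

\bibitem{Odelson} B. J. Odelson, M. R. Rajamani, and J. B. Rawlings, A new autocovariance least-squares method for estimating noise covariances, \emph{Automatica}, Vol. 42, pp. 303--308, 2006.

\bibitem{Kong} H. Kong, S. Sukkarieh, T. J. Arnold, T. Chen, B. Mu, and W. X. Zheng, Identifiability analysis of noise covariances for LTI stochastic systems with unknown inputs, \emph{IEEE Trans. on Automatic Control}, Vol. 68, pp. 4459--4466, 2023. arXiv:2209.07104.

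\bibitem{KongALS} H. Kong, S. Sukkarieh, T. J. Arnold, T. Chen, and W. X. Zheng, The noise covariances of linear Gaussian systems with unknown inputs are not uniquely identifiable using autocovariance least-squares, \emph{Systems \& Control Letters}, 2022. arXiv:2202.04963.

\bibitem{Kost} O. Kost, J. Dun\'ik, I. Pun\v{c}och\'a\v{r}, and O. Straka, Unobservable systems: No problem for noise identification, arXiv:2505.23983, 2025.

\bibitem{Pasq} F. Pasqualetti, F. D\"orfler, and F. Bullo, Attack detection and identification in cyber-physical systems, \emph{IEEE Trans. on Automatic Control}, Vol. 58, pp. 2715--2729, 2013.

\bibitem{Fawzi} H. Fawzi, P. Tabuada, and S. Diggavi, Secure estimation and control for cyber-physical systems under adversarial attacks, \emph{IEEE Trans. on Automatic Control}, Vol. 59, pp. 1454--1467, 2014.

\bibitem{Mishra} S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, Secure state estimation against sensor attacks in the presence of noise, \emph{IEEE Trans. on Control of Network Systems}, Vol. 4, pp. 49--59, 2017.

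\bibitem{YongMode} S. Z. Yong, M. Zhu, and E. Frazzoli, Simultaneous mode, input and state estimation for switched linear stochastic systems, arXiv:1606.08323, 2016.

\bibitem{Chatto} A. Chattopadhyay and U. Mitra, Security against false data injection attack in cyber-physical systems, arXiv:1807.11624, 2018.

\bibitem{Liu} Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos, On robust mean estimation under coordinate-level corruption, \emph{Proc. of Int. Conference on Machine Learning}, 2021. arXiv:2002.04137.

\bibitem{Lounici} K. Lounici and G. Pacreau, Robust covariance estimation with missing values and cell-wise contamination, arXiv:2306.00752, 2023.

\bibitem{Diak} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas, Linear regression under missing or corrupted coordinates, arXiv:2509.19242, 2025.

\bibitem{DKP} I. Diakonikolas, D. M. Kane, and T. Pittas, High-dimensional Gaussian mean estimation under realizable contamination, arXiv:2603.16798, 2026.

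\bibitem{Donoho} D. L. Donoho and R. C. Liu, The ``automatic'' robustness of minimum distance functionals, \emph{Annals of Statistics}, Vol. 16, pp. 552--586, 1988.

\bibitem{Marton} K. Marton, Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration, \emph{Annals of Probability}, Vol. 24, pp. 857--866, 1996.

\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
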